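\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Critical Width of Regularized Low-Rank Factorization for Matrix Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (RPCA) and matrix completion are commonly solved by writing $X=AB^T$ and penalizing the two factors. Variational identities describe the global minimizers of such models, but algorithms find local ones. This paper determines, up to one logarithmic factor, how many columns the factors need for every local minimizer to be correct at all admissible regularization levels. Let a $\mu$-incoherent $n\times n$ matrix of rank $r$ be sampled at random, with $d\geq C\mu r\log^3n$ entries per row on average. With $5d$ columns, every local minimizer of the Frobenius-regularized $\ell_1$ model recovers the matrix exactly, even if an adversary corrupts a fraction $c/(\mu r)$ of the observations in each row and column. No incoherence penalty or bound on the condition number is needed. Conversely, with at most $cd/\log n$ columns, sampling rate at most $1/2$ and weak regularization, there are local minimizers that get the sign of half of the entries wrong, even for the uncorrupted all-ones matrix. The critical width is therefore set by the number of observations per row, not by the rank. Both results have versions for weighted factorizations and for least squares.

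{\bf keywords}: Robust principal component analysis; matrix completion; weighted low-rank factorization; spurious local minima
\end{abstract}

\section{Introduction}

Many data matrices, from user ratings to video frames, have low rank but are seen only in part and with gross errors. Robust principal component analysis (RPCA) \cite{CLMW,CJSC} seeks a rank-$r$ matrix $L\in\R^{n\times n}$ from the entries of $M=L+S$ on an index set $\Omega$, where $S$ is sparse. Matrix completion is the case $S=0$. The standard convex model is
\begin{equation}\label{eq:convex}
\min_X\ \lambda\|X\|_*+\|P_\Omega(X-M)\|_1,
\end{equation}
where $P_\Omega$ keeps the entries in $\Omega$. For completion of a $\mu$-incoherent matrix, nuclear norm minimization succeeds with $O(\mu rn\log^2n)$ random entries \cite{Chen}, and this was recently improved to the optimal $O(\mu rn\log n)$ \cite{Hariri1,Yan}.

To avoid large singular value decompositions, one uses the identity \cite{RFP}
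\begin{equation}\label{eq:BM}
\|X\|_*=\min_{AB^T=X}\tfrac12\left(\|A\|_F^2+\|B\|_F^2\right)
\end{equation}
and optimizes over $A,B\in\R^{n\times k}$. We call $k$ the \emph{width}. Cabral et al.\ \cite{Cabral} applied this to \eqref{eq:convex}, and Shang et al.\ \cite{Shang} treated Schatten quasi-norms. Qin and Zhang \cite{QZ} proved versions of these identities with a freely chosen positive diagonal weight matrix $W$. Their weighted nuclear norm model is the case $q=1$ of
\begin{equation}\label{eq:model}
f_q(A,B)=\frac\lambda2\left(\|AW^{-1}\|_F^2+\|B\|_F^2\right)+\ell_q(AB^T),\qquad
\ell_q(X)=\frac1q\sum_{(i,j)\in\Omega}|X_{ij}-M_{ij}|^q .
\end{equation}
The case $q=2$, $W=I$ is the usual ridge-regularized least squares factorization.

However, these identities concern global minimizers. To justify \eqref{eq:model} as a recovery method, one wants its local minimizers to recover $L$. Earlier results on this question are mainly of three kinds. General Burer--Monteiro theory needs width of order $\sqrt{|\Omega|}\geq\sqrt n$ \cite{BM,BBJN}. Ge et al.\ \cite{GLM,GJZ} and Chen and Li \cite{CL} allow $k=r$, but add a penalty or constraint that keeps the rows of the factors small. Their sample bounds for completion are at least quadratic in $r$ and depend on the condition number. Results for the Frobenius penalty alone \cite{LZT,MZ} assume restricted isometry or restricted well-conditioning, which entry sampling does not satisfy. Separately, the nonconvex methods of \cite{CLY,Hariri2} attain optimal or nearly optimal sample sizes, but these guarantees concern particular iterations and not all local minimizers.

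This leaves a basic question: how wide must \eqref{eq:model} be for all its local minimizers to be correct? One might expect a width slightly above $r$ to suffice once there are enough observations. We show that this is false, and that the relevant quantity is the mean number $d$ of observations per row.

The contributions of this paper are the following.
\begin{itemize}
\item For $d\geq C\mu r\log^3n$, $W=I$ and $k\geq5d$, every local minimizer of $f_1$ satisfies $AB^T=L$ (Theorem \ref{thm:wide}). Each row and column may contain $cd/(\mu r)$ outliers, chosen after $\Omega$ is known. At the lowest sampling rate, the required width falls from order $\sqrt{nd}$ to $O(\mu r\log^3n)$. With a suitable $\lambda$, width $O(\mu^2r^2\log^3n)$ works at every higher sampling rate. We also treat weights within a factor $4/3$ of each other, and least squares (Theorem \ref{thm:ls}).
\item For $d\leq n/2$, every $k\leq cd/\log n$ and all small $\lambda>0$, both $f_1$ and $f_2$ have grossly wrong local minimizers, even for the all-ones matrix (Theorem \ref{thm:narrow}). The same holds for all four regularizers in \cite{QZ}, with any weights. Under weak regularization, more data thus \emph{raises} the width needed to remove spurious minimizers.
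\item We prove a sampling inequality that holds for all matrices at once, including those with heavy rows or columns (Theorem \ref{thm:sampling}). It takes the place of both the incoherence penalty and the dual certificate.
\end{itemize}

Section \ref{sec:pre} fixes notation and recalls standard tools. Section \ref{sec:sampling} proves the sampling inequality. Section \ref{sec:wide} proves the recovery theorems. Section \ref{sec:narrow} constructs the spurious minimizers and states what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The sum and the maximum of the Euclidean row norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. The entrywise product is $\circ$, and $\sym X=(X+X^T)/2$. The letters $C,c$, with or without subscripts, denote positive absolute constants. We assume that $n$ exceeds an absolute constant.

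\begin{definition}
A matrix $L$ of rank $r\geq1$ with compact SVD $U\Sigma V^T$ is $\mu$-incoherent if the rows $u_i,v_j$ of $U,V$ satisfy $\|u_i\|^2,\|v_j\|^2\leq\alpha:=\mu r/n$.
\end{definition}

Throughout, $L$ is fixed and $\mu$-incoherent. The set $\Omega$ contains each position independently with probability $p$, and $d=np$. We regard $\Omega$ also as a bipartite graph between rows and columns, with maximum degree $h$. For any matrix $D$, put $D_\perp=(I-UU^T)D(I-VV^T)$.

We normalize the weights so that $\Lambda=W^{-1}$ satisfies $I\preceq\Lambda\preceq\omega I$. The substitution $(A,B)\mapsto(AW^{1/2},BW^{-1/2})$ preserves $AB^T$ and turns \eqref{eq:model} into
\begin{equation}\label{eq:sym}
f_q(F)=\frac\lambda2\tr(F\Lambda F^T)+\ell_q(AB^T),\qquad F=\begin{bmatrix}A\\B\end{bmatrix}.
\end{equation}
We use this form from now on. For $Z\in\R^{n\times n}$, let $\tilde Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}$.

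\begin{lemma}[Schur, see \cite{HJ}]\label{lem:schur}
If $H_{ij}=\ip{x_i}{y_j}$ for vectors in a Hilbert space, then $\|H\circ Z\|\leq\max_i\|x_i\|\max_j\|y_j\|\,\|Z\|$. By duality, the same bound holds in the nuclear norm.
\end{lemma}

\begin{lemma}[Powers and St{\o}rmer \cite{PS}]\label{lem:ps}
If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|_F^2\leq\|X-Y\|_*$.
\end{lemma}

\begin{lemma}[Johnson and Lindenstrauss \cite{JL}]\label{lem:jl}
Given $2n$ vectors and $0<\epsilon<1$, there is a linear map $\Phi$ into dimension $\lceil C\epsilon^{-2}\log n\rceil$ such that $|\ip{\Phi x}{\Phi y}-\ip xy|\leq\epsilon\|x\|\|y\|$ for all $x,y$ among them, including $x=y$.
\end{lemma}

Finally, let $E$ be a fixed set of positions and $t>0$. Markov's inequality for $\exp(\pm|E\cap\Omega|)$ shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:chernoff}
\tfrac12p|E|-t\leq|E\cap\Omega|\leq2p|E|+t .
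\end{equation}

\section{Uniform Sampling Inequality}\label{sec:sampling}

The error of a local minimizer depends on $\Omega$, may have large rank, and may be concentrated on a few rows. We measure it in two norms that allow for this.

\begin{definition}
For $D\in\R^{n\times n}$, let
\begin{align*}
\nu(D)&=\min\left\{\|D_0\|_*+\sqrt\alpha\|G\|_{2,1}+\sqrt\alpha\|G'\|_{2,1}:\ D=D_0+GV^T+UG'^T\right\},\\
\tau(D)&=\sqrt\alpha\,\min\left\{\|D_1\|_{2,1}+\|D_2^T\|_{2,1}:\ D=D_1+D_2\right\}.
\end{align*}
\end{definition}

For each $D$, fix a decomposition attaining $\nu(D)$ and a factorization of $D_0$ attaining \eqref{eq:BM}. In terms of the rows of the factors,
\begin{equation}\label{eq:entries}
D_{ij}=\ip{y_i}{y'_j}+\ip{g_i}{v_j}+\ip{u_i}{g'_j}.
\end{equation}
Put $\pi_i=\frac12\|y_i\|^2+\sqrt\alpha\|g_i\|$ and $\pi'_j=\frac12\|y'_j\|^2+\sqrt\alpha\|g'_j\|$. Then
\begin{equation}\label{eq:pi}
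|D_{ij}|\leq\pi_i+\pi'_j,\qquad \sum_i\pi_i+\sum_j\pi'_j=\nu(D).
\end{equation}

\begin{lemma}\label{lem:norms}
Every $D$ satisfies
\[
\|U^TDV\|_*\leq\tau(D),\qquad \nu(D)\leq\|D_\perp\|_*+2\tau(D),\qquad \|D\|_1\leq n\tau(D)/\sqrt{\mu r}.
\]
If $\Gamma$ has at most $s$ positions in each row and column, then $\|P_\Gamma D\|_1\leq s\nu(D)$.
\end{lemma}

\begin{proof}
Let $D=D_1+D_2$ attain $\tau(D)$. Since $U^TD_1=\sum_iu_i(e_i^TD_1)$, we have $\|U^TD_1\|_*\leq\sqrt\alpha\|D_1\|_{2,1}$. Also
\[
D_1-(D_1)_\perp=(D_1V)V^T+UU^TD_1(I-VV^T),
\]
so $\nu(D_1-(D_1)_\perp)\leq2\sqrt\alpha\|D_1\|_{2,1}$. Finally, $\|D_1\|_1\leq\sqrt n\|D_1\|_{2,1}$. Adding the transposed bounds for $D_2$ gives the three inequalities. The last claim follows by summing \eqref{eq:pi} over $\Gamma$.
\end{proof}

Suppose now that $\nu(D)\leq1$. Round $\pi_i$ and $\pi'_j$ up to the nearest numbers $\rho_i$ and $\rho'_j$ in $\{2^l/n:\ l=0,1,\dots\}$, and let $\gamma_{ij}=\max\{\rho_i,\rho'_j\}$. Then
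\begin{equation}\label{eq:rho}
\sum_i\rho_i+\sum_j\rho'_j\leq4,\qquad \frac1n\leq\gamma_{ij}\leq2,\qquad |D_{ij}|\leq2\gamma_{ij}.
\end{equation}
We will compare the weighted energies
\[
Q(D)=\sum_{i,j}\frac{D_{ij}^2}{\gamma_{ij}},\qquad Q_\Omega(D)=\sum_{(i,j)\in\Omega}\frac{D_{ij}^2}{\gamma_{ij}} .
\]
The positions with $\gamma_{ij}=\gamma$ form two \emph{cells}, namely $\{\rho_i=\gamma\}\times\{\rho'_j\leq\gamma\}$ and $\{\rho_i<\gamma\}\times\{\rho'_j=\gamma\}$. We describe the first kind. The second is treated in the same way, with rows and columns exchanged. For a cell $I\times J$ and $\delta>0$, put
\[
E_\delta=\{(i,j)\in I\times J:\ |D_{ij}|\geq\delta\gamma\}.
\]
Let $\mathcal D=\{2^{-b}:\ b=0,1,\dots,\lceil\log_2n\rceil\}$.

The next lemma counts these level sets approximately. Counting scale by scale is familiar from restricted isometry bounds \cite{HR} and from max-norm reconstruction \cite{FS}. The last step of the proof is the perceptron argument for covering numbers \cite{Zhang}.

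\begin{lemma}\label{lem:cover}
Fix a level $\gamma$, a number $\delta\in\mathcal D$ and an integer $1\leq m\leq n$. There is a family $\mathcal F$ of sets of positions, depending only on $U,V,\gamma,\delta,m$, with
\[
\log|\mathcal F|\leq C\delta^{-2}\left(\gamma^{-1}\log n+m\log^2n\right)
\]
and the following property. If $\nu(D)\leq1$ and the cell $I\times J$ of $D$ at level $\gamma$ has $|I|=m$, then $E_\delta\subseteq E\subseteq E_{\delta/2}$ for some $E\in\mathcal F$.
\end{lemma}

\begin{proof}
It suffices to specify $I$, $J$ and a matrix $\hat D$ within $\delta\gamma/4$ of $D$ at each position of $I\times J$. We then take $E=\{(i,j)\in I\times J:|\hat D_{ij}|\geq3\delta\gamma/4\}$. By \eqref{eq:rho}, both $I$ and the complement of $J$ have at most $4/\gamma$ elements. So there are at most $(n+1)^{8/\gamma}$ choices for them.

On the cell, $\|y_i\|^2,\|y'_j\|^2\leq2\gamma$. Apply Lemma \ref{lem:jl} with $\epsilon=\delta/32$. This changes $\ip{y_i}{y'_j}$ by at most $\delta\gamma/16$ and at most doubles squared norms. For $i\in I$, replace $\Phi y_i$ by the nearest point $z_i$ of a fixed $(\delta\sqrt\gamma/32)$-net in the ball of radius $2\sqrt\gamma$. This costs a further $\delta\gamma/16$. By the volume bound for nets, the logarithm of the number of choices of $(z_i)_{i\in I}$ is at most $Cm\delta^{-2}\log^2n$.

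By \eqref{eq:entries}, $D_{ij}$ is now within $\eta=\delta\gamma/8$ of $\ip\theta{\phi_{ij}}$, where
\[
\theta=\left((\Phi y'_j)_{j\in J},\ (\sqrt{\alpha/\gamma}\,g_i)_{i\in I},\ (\sqrt{\alpha/\gamma}\,g'_j)_{j\in J}\right).
\]
Here $\phi_{ij}$ has $z_i$, $\sqrt{\gamma/\alpha}\,v_j$ and $\sqrt{\gamma/\alpha}\,u_i$ in slots $j$, $i$ and $j$ of the three groups, and zeros elsewhere. The vectors $\phi_{ij}$ are determined by the choices already made, and $\|\phi_{ij}\|^2\leq6\gamma$. Since $\sqrt\alpha\|g_i\|,\sqrt\alpha\|g'_j\|\leq\gamma$ on the cell,
\[
\|\theta\|^2\leq2\sum_j\|y'_j\|^2+\sqrt\alpha\|G\|_{2,1}+\sqrt\alpha\|G'\|_{2,1}\leq4 .
\]

Start with $\hat\theta=0$. While some position of the cell has $|\ip{\theta-\hat\theta}{\phi_{ij}}|>\eta$, add $\pm\eta\phi_{ij}/(6\gamma)$ to $\hat\theta$, using the sign of that inner product. Each step decreases $\|\theta-\hat\theta\|^2$ by at least $\eta^2/(6\gamma)$. Hence there are at most $1536/(\delta^2\gamma)$ steps, each with at most $2n^2$ options. Taking $\hat D_{ij}=\ip{\hat\theta}{\phi_{ij}}$ at the end proves the lemma.
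\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:sampling}
With probability at least $1-n^{-4}$, every $D$ with $\nu(D)\leq1$ satisfies
\[
pQ(D)\leq C\left(Q_\Omega(D)+\log^3n\right),\qquad Q_\Omega(D)\leq C\left(pQ(D)+\log^3n\right).
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:chernoff} to each member of each family in Lemma \ref{lem:cover}, with $t=\log|\mathcal F|+10\log n$. There are $O(n\log^2n)$ families, so all these bounds hold together with probability at least $1-n^{-4}$. On this event, for every $D$, every cell and every $\delta\in\mathcal D$,
\begin{equation}\label{eq:levels}
p|E_\delta|\leq2|E_{\delta/2}\cap\Omega|+2t,\qquad |E_\delta\cap\Omega|\leq2p|E_{\delta/2}|+t .
\end{equation}
For $0\leq x\leq2$ we have
\[
x^2\leq n^{-2}+4\sum_{\delta\in\mathcal D}\delta^2\mathbf 1\{x\geq\delta\},\qquad
\sum_{\delta\in\mathcal D}\delta^2\mathbf 1\{x\geq\delta/2\}\leq6x^2 .
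\]
Multiply \eqref{eq:levels} by $\gamma\delta^2$, sum over $\delta$ and the cells, and use these bounds with $x=|D_{ij}|/\gamma_{ij}$. The terms $n^{-2}$ contribute at most $n^{-2}\sum_{i,j}\gamma_{ij}\leq4/n$. The terms $t$ contribute at most
\[
C|\mathcal D|\sum_{\text{cells}}\left(\log n+\gamma m\log^2n\right)\leq C\log^3n,
\]
because there are $O(\log n)$ cells and $\sum_{\text{cells}}\gamma m\leq4$ by \eqref{eq:rho}.
\end{proof}

The following consequences are all that Section \ref{sec:wide} needs to know about $\Omega$.

\begin{lemma}\label{lem:event}
If $d\geq C_0\mu r\log^3n$, then the following hold with probability at least $1-n^{-3}$.
\begin{itemize}
\item[\rm(1)] The maximum degree satisfies $h\leq1.1d$.
\item[\rm(2)] For every $D$,
\[
\tau(D)\leq\frac{\nu(D)}{30}+C_1\min\left\{\frac{\mu r}d\|P_\Omega D\|_1,\ \sqrt{\frac{\mu r}p}\,\|P_\Omega D\|_F\right\}.
\]
\item[\rm(3)] If a matrix supported on $\Omega$, with entries in $[-1,1]$, has $m\geq1$ singular values that are at least $\lambda>0$, then $\lambda^2\leq C_2d\,(d/m+\log^3n)$.
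\end{itemize}
\end{lemma}

\begin{proof}
Part (1) is the Chernoff bound. We also assume the event of Theorem \ref{thm:sampling}.

For (2), normalize $\nu(D)=1$. Let $D_1$ keep the entries with $\rho_i\geq\rho'_j$, and let $D_2=D-D_1$. Cauchy--Schwarz and \eqref{eq:rho} give $\|D_1\|_{2,1}+\|D_2^T\|_{2,1}\leq2\sqrt{Q(D)}$. Since $\alpha/p=\mu r/d$, for large $C_0$ we obtain
\[
\tau(D)\leq2\sqrt{\alpha Q(D)}\leq C\sqrt{\frac{\mu r}dQ_\Omega(D)}+\frac1{60}.
\]
By \eqref{eq:rho}, $Q_\Omega(D)\leq n\|P_\Omega D\|_F^2$ and $Q_\Omega(D)\leq2\|P_\Omega D\|_1$. The first estimate gives the Frobenius bound. The second gives the $\ell_1$ bound, using $\sqrt x\leq1/60+15x$.

For (3), call the matrix $Y$. Let $D=m^{-1}\sum_{l\leq m}x_lw_l^T$, where $x_l,w_l$ are its leading singular vectors. Then $\nu(D)\leq1$ and $Q(D)\leq n\|D\|_F^2=n/m$. Therefore
\[
\lambda^2\leq\ip YD^2\leq\|P_\Omega D\|_1^2\leq Q_\Omega(D)\sum_{(i,j)\in\Omega}\gamma_{ij}\leq4hC\left(d/m+\log^3n\right).\qedhere
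\]
\end{proof}

\section{Local Minimizers of Wide Factorizations}\label{sec:wide}

A minimizer of \eqref{eq:convex} has a multiplier $Z$ with $\|Z\|\leq\lambda$. We show that a local minimizer of a wide factorization has a multiplier with norm a little below $2\lambda$, and then that this weaker bound already forces recovery.

The first step averages the second-order condition over projected directions, as in the Grothendieck-type inequality of Mei et al.\ \cite{MMMO}. A recent inequality of that type bounds the optimality gap in terms of the degree of the constraint graph \cite{Groth}. Here we need a bound on the multiplier itself, for a nonsmooth loss.

\begin{lemma}\label{lem:multiplier}
Let $F$ be a local minimizer of $f_1$. There is a matrix $Z$ with
\begin{equation}\label{eq:first}
-Z\in\partial\ell_1(AB^T),\qquad \tilde ZF=\lambda F\Lambda,
\end{equation}
that has the following properties.
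\begin{itemize}
\item[\rm(1)] If $k>2h$, then $\|Z\|\leq\lambda\omega k/(k-2h)$.
\item[\rm(2)] If every matrix supported on $\Omega$ with entries in $[-1,1]$ has fewer than $k/2$ singular values that are at least $\lambda$, then $\|Z\|\leq\lambda\omega$.
\end{itemize}
At a point where $f_2$ has zero gradient and positive semidefinite Hessian, $Z=P_\Omega(M-AB^T)$ satisfies $\tilde ZF=\lambda F\Lambda$ and {\rm(1)}.
\end{lemma}

\begin{proof}
Replace each $|x|$ in $\ell_1$ by $\sqrt{x^2+t^2}$, and call the resulting functions $\ell^t$ and $f^t$. Take a closed ball around $F$ on which $F$ minimizes $f_1$. Let $F_t=[A_t;B_t]$ minimize $f^t(\cdot)+\|\cdot-F\|_F^4$ on this ball, and put $\epsilon_t=\|F_t-F\|_F^2$. Since $0\leq f^t-f_1\leq n^2t$, we have $\epsilon_t^2\leq n^2t$. So $F_t$ is interior for small $t>0$.

The matrix $Z_t=-\nabla\ell^t(A_tB_t^T)$ is supported on $\Omega$ and has entries in $[-1,1]$. First-order optimality reads
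\begin{equation}\label{eq:firstt}
\tilde Z_tF_t=\lambda F_t\Lambda+4\epsilon_t(F_t-F).
\end{equation}
Along a sequence $t\to0$, $Z_t$ converges to a matrix $Z$ satisfying \eqref{eq:first}. With $\lambda_t=\lambda\omega+12\epsilon_t$, second-order optimality gives
\begin{equation}\label{eq:second}
2\ip{Z_t}{\dot A\dot B^T}\leq\lambda_t\left(\|\dot A\|_F^2+\|\dot B\|_F^2\right)\quad\text{whenever}\quad P_\Omega(\dot AB_t^T+A_t\dot B^T)=0 .
\end{equation}

\noindent{\bf Part (1).}
Let $a_i,b_j$ be the rows of $A_t,B_t$. For each row $i$, choose an orthogonal projection $\Pi_i$ on $\R^k$, of rank exactly $k-h$, that annihilates every $b_j$ with $(i,j)\in\Omega$. Choose $\Pi'_j$ in the same way for each column. For $x,y\in\R^n$ and $e\in\R^k$, the direction with rows $\dot a_i=x_i\Pi_ie$ and $\dot b_j=y_j\Pi'_je$ is admissible in \eqref{eq:second}. Summing over $e$ in an orthonormal basis gives
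\[
\|H\circ Z_t\|\leq\lambda_t(k-h),\qquad H_{ij}=\ip{\Pi_i}{\Pi'_j}.
\]
Write $\Pi_i=\frac{k-h}kI+N_i$ and $\Pi'_j=\frac{k-h}kI+N'_j$. The matrices $N_i,N'_j$ have trace zero and squared Frobenius norm $h(k-h)/k$. Thus $H_{ij}=(k-h)^2/k+\ip{N_i}{N'_j}$, and Lemma \ref{lem:schur} yields
\[
\|H\circ Z_t\|\geq\frac{(k-h)^2-h(k-h)}k\|Z_t\|=\frac{(k-h)(k-2h)}k\|Z_t\|.
\]
Combine the two bounds and let $t\to0$. For $f_2$, the same argument applies directly at $F$, with $\epsilon_t=0$.

\noindent{\bf Part (2).}
By \eqref{eq:first}, each nonzero column of $F$ is an eigenvector of $\tilde Z$ with eigenvalue at least $\lambda$. Hence $\dim\ker F>k/2$. The same equation shows that $\ker F$ is invariant under $\Lambda$, so it has a basis of eigenvectors of $\Lambda$. By \eqref{eq:firstt}, $F_t$ maps each of these into the span of the eigenvectors of $\tilde Z_t$ with eigenvalue at least $\lambda$. This span has dimension less than $k/2$. So $F_te=0$ for some unit vector $e$. Taking $\dot A=xe^T$ and $\dot B=ye^T$ in \eqref{eq:second} gives $\|Z_t\|\leq\lambda_t$, and we let $t\to0$.
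\end{proof}

The second step compares $F$ with the nearest balanced factorization of $L$, the direction used in \cite{GJZ}. Working in the nuclear norm keeps the singular values of $L$ out of the estimate.

\begin{lemma}\label{lem:core}
Let $k\geq r$, $\omega\leq4/3$ and $\tilde ZF=\lambda F\Lambda$. Suppose that
\begin{equation}\label{eq:kappa}
1-\frac{\omega-1}4-\frac{\|Z\|}{2\lambda}\geq\frac1{10}.
\end{equation}
Then $D=AB^T-L$ satisfies $\ip ZD\geq\lambda\left(\frac15\nu(D)-3\tau(D)\right)$.
\end{lemma}

\begin{proof}
Let $P_\pm=\frac12(U^TA\pm V^TB)$. Take a polar decomposition $\Sigma^{1/2}P_+=HR$, where $H\succeq0$ and $RR^T=I_r$. Define
\[
F_*=\begin{bmatrix}A_*\\B_*\end{bmatrix}=\begin{bmatrix}U\\V\end{bmatrix}\Sigma^{1/2}R,\qquad
\Delta=\begin{bmatrix}\Delta_A\\\Delta_B\end{bmatrix}=F-F_*,\qquad \Theta=2(H-\Sigma).
\]
Then $A_*B_*^T=L$ and $F_*^T\Delta=R^T\Theta R$. From $D=\Delta_AB^T+A\Delta_B^T-\Delta_A\Delta_B^T$ we get
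\begin{equation}\label{eq:expand}
\ip ZD=\lambda\ip{F\Lambda}\Delta-\ip Z{\Delta_A\Delta_B^T}
\geq\lambda\ip\Lambda{R^T\Theta R}+\left(\lambda-\tfrac12\|Z\|\right)\|\Delta\|_F^2 .
\end{equation}

We first bound the trace of $\Theta$. Put $K=\sym(U^TDV)$ and $E=P_+P_+^T-\Sigma=K+P_-P_-^T$. We have $\tr H=\|\Sigma^{1/2}P_+\|_*\geq\tr\big(\Sigma^{1/2}(P_+P_+^T)^{1/2}\big)$. Lemmas \ref{lem:ps} and \ref{lem:norms} therefore give
\begin{equation}\label{eq:trace}
\tr\Theta\geq\tr E-\|E\|_*\geq\tr K-\|K\|_*\geq-2\tau(D).
\end{equation}

Next we bound its nuclear norm. We have $D-\Delta_A\Delta_B^T=\Delta_AB_*^T+A_*\Delta_B^T$ and $(U^T\Delta_A+V^T\Delta_B)R^T=\Sigma^{-1/2}\Theta$. Hence
\[
\sym\left(U^T(D-\Delta_A\Delta_B^T)V\right)=\sym\left(\Sigma^{-1/2}\Theta\Sigma^{1/2}\right)
=\left(\frac{\sigma_i+\sigma_j}{2\sqrt{\sigma_i\sigma_j}}\,\Theta_{ij}\right)_{i,j},
\]
where $\sigma_i=\Sigma_{ii}$. The numbers $2\sqrt{\sigma_i\sigma_j}/(\sigma_i+\sigma_j)$ are the inner products of the unit vectors $\sqrt{2\sigma_i}\,e^{-\sigma_ix}$ in $L^2(0,\infty)$. By Lemmas \ref{lem:schur} and \ref{lem:norms},
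\begin{equation}\label{eq:nuc}
\|\Theta\|_*\leq\tau(D)+\tfrac12\|\Delta\|_F^2 .
\end{equation}

Since $\|\Lambda-\frac{1+\omega}2I\|\leq\frac{\omega-1}2$, inequalities \eqref{eq:trace} and \eqref{eq:nuc} imply
\[
\ip\Lambda{R^T\Theta R}\geq\frac{1+\omega}2\tr\Theta-\frac{\omega-1}2\|\Theta\|_*\geq-\frac52\tau(D)-\frac{\omega-1}4\|\Delta\|_F^2 .
\]
With \eqref{eq:expand} and \eqref{eq:kappa}, this gives $\ip ZD\geq\lambda\big(\frac1{10}\|\Delta\|_F^2-\frac52\tau(D)\big)$. Finally, $D_\perp=(\Delta_A\Delta_B^T)_\perp$, so $\|\Delta\|_F^2\geq2\|D_\perp\|_*\geq2\nu(D)-4\tau(D)$ by Lemma \ref{lem:norms}. The claim follows.
\end{proof}

\begin{theorem}\label{thm:wide}
There are absolute constants $C,c>0$ with the following property. If $d\geq C\mu r\log^3n$, then with probability at least $1-n^{-3}$ the statement below holds for all $S,s,\lambda,k,W$ at once.

Let $M=L+S$, where $P_\Omega S$ has at most $s\geq0$ nonzero entries in each row and column. Suppose that
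\[
20s<\lambda\leq\frac{cd}{\mu r},\qquad \omega\leq\frac43,\qquad k\geq\min\left\{12d,\ \frac{Cd^2\log^3n}{\lambda^2}\right\}.
\]
Then every local minimizer of $f_1$ satisfies $AB^T=L$. If $W=I$, then $12d$ may be replaced by $5d$, and every local minimizer is global.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{lem:event}. The hypotheses imply $k\geq r$. Let $F$ be a local minimizer, and take $Z$ from Lemma \ref{lem:multiplier}. We check \eqref{eq:kappa} in three cases.
\begin{itemize}
\item If $\omega=1$ and $k\geq5d$, then $\|Z\|/\lambda\leq5/2.8$. The left side of \eqref{eq:kappa} is at least $3/28$.
\item If $k\geq12d$, then $\|Z\|/\lambda\leq16/9.8$. The left side is at least $11/12-40/49>1/10$.
\item Otherwise $Cd^2\lambda^{-2}\log^3n\leq k<12d$. For large $C$, this forces $\lambda^2\geq2C_2d\log^3n$. Lemma \ref{lem:event}(3) then bounds the number of singular values in question by $2C_2d^2/\lambda^2<k/2$. By Lemma \ref{lem:multiplier}(2), $\|Z\|/\lambda\leq4/3$, and the left side is at least $1/4$.
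\end{itemize}
With $D=AB^T-L$, Lemmas \ref{lem:core} and \ref{lem:event}(2) now give
\[
\ip ZD\geq\frac\lambda{10}\nu(D)-3C_1\frac{\lambda\mu r}d\|P_\Omega D\|_1\geq\frac\lambda{10}\nu(D)-\|P_\Omega D\|_1,
\]
provided $c\leq1/(3C_1)$. Let $\Gamma$ be the support of $P_\Omega S$. The subgradient inequality and Lemma \ref{lem:norms} give
\[
\ip ZD\leq\ell_1(L)-\ell_1(AB^T)\leq2\|P_\Gamma D\|_1-\|P_\Omega D\|_1\leq2s\nu(D)-\|P_\Omega D\|_1 .
\]
Thus $(\lambda/10-2s)\nu(D)\leq0$, and so $D=0$.

If $W=I$, then \eqref{eq:first} gives $\lambda A^TA=A^TZB=\lambda B^TB$. Every local minimizer therefore has the value $\lambda\|L\|_*+\ell_1(L)$. A global minimizer exists by coercivity, so this is the optimal value.
\end{proof}

Choosing $\lambda=cd/(\mu r)$ allows a fraction of order $1/(\mu r)$ of outliers. The width condition then becomes $k\geq\min\{12d,\,C\mu^2r^2\log^3n\}$, which also covers fully observed RPCA.

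For least squares, regularization causes a bias, so the conclusion is an error bound.

\begin{theorem}\label{thm:ls}
Let $d\geq C_0\mu r\log^3n$, and assume the event of Lemma \ref{lem:event}. Suppose that $W=I$ and $k\geq5d$, or that $\omega\leq4/3$ and $k\geq12d$. Let $N=P_\Omega(M-L)$, and let $\lambda>0$ satisfy
\[
\lambda\geq20\max\left\{\|N\|,\ \alpha^{-1/2}\|NV\|_{2,\infty},\ \alpha^{-1/2}\|N^TU\|_{2,\infty}\right\}.
\]
Then every point where $f_2$ has zero gradient and positive semidefinite Hessian satisfies
\[
\frac1{n^2}\|AB^T-L\|_1\leq\frac{C\lambda\sqrt{\mu r}}d .
\]
\end{theorem}

\begin{proof}
Let $D=AB^T-L$, so that $Z=N-P_\Omega D$. Condition \eqref{eq:kappa} holds as in the preceding proof. The definition of $\nu$ gives $\ip ND\leq\lambda\nu(D)/20$. Lemmas \ref{lem:core} and \ref{lem:event}(2) then yield
\[
\frac\lambda{20}\nu(D)+\|P_\Omega D\|_F^2\leq3C_1\lambda\sqrt{\mu r/p}\,\|P_\Omega D\|_F .
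\]
Hence $\|P_\Omega D\|_F\leq3C_1\lambda\sqrt{\mu r/p}$ and $\nu(D)\leq C\lambda\mu r/p$. By Lemma \ref{lem:event}(2), $\tau(D)\leq C\lambda\mu r/p$ as well. Lemma \ref{lem:norms} converts this into the stated bound.
\end{proof}

\section{Spurious Local Minimizers of Narrow Factorizations}\label{sec:narrow}

In this section $M=L=\mathbf 1\mathbf 1^T$, so $\mu=r=1$ and there is no noise. For $d\geq C\log^3n$, $W=I$ and width $5d$, the preceding theorems apply to every small $\lambda>0$. We show that they fail at every width up to $cd/\log n$.

Spurious minimizers are known for specially designed observation patterns \cite{YZLS}, and Dai et al.\ \cite{DMK} observed that missing entries create barriers for descent methods. Our construction works inside a random pattern and at width far above the rank. It spends all $k$ available dimensions on $k$ unobserved rectangles, which the observed entries around them lock in place.

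\begin{lemma}\label{lem:graph}
Let $p\leq1/2$. With probability at least $1-n^{-3}$, for every $1\leq k\leq c_0d/\log n$ there are a partition $I_0,\dots,I_k$ of the rows and disjoint sets $J_0,\dots,J_k$ of columns, all nonempty, with the following properties.
\begin{itemize}
\item[\rm(1)] $|I_0||J_0|\geq n^2/2$, and $\Omega_0=\Omega\cap(I_0\times J_0)$ is nonempty.
\item[\rm(2)] For $a\geq1$, the rectangle $I_a\times J_a$ contains no observation. Each column outside $J_0$ has no observation in some $I_a$ with $a\geq1$.
\item[\rm(3)] For all $a\neq b$ in $\{0,\dots,k\}$, the graph induced by $\Omega$ between $I_a$ and $J_b$ is connected.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $k$, and let $m$ be the least integer with $\zeta=(1-p)^m\leq1/(4k)$. Then $\zeta\geq1/(8k)$ and $m\leq2\log(4k)/p\leq2c_0n/k$. Choose disjoint sets $I_1,\dots,I_k$ of $m$ rows in advance. The remaining rows form $I_0$, and $|I_0|\geq3n/4$ for small $c_0$.

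Let $J_0$ consist of the columns with an observation in each of $I_1,\dots,I_k$. For $a\geq1$, let $J_a$ consist of those that miss $I_a$ and meet the other $k-1$ sets. This gives (2). A column lies in $J_0$ with probability $(1-\zeta)^k\geq3/4$, and in $J_a$ with probability $\zeta(1-\zeta)^{k-1}\geq3/(32k)$. Note that $n/k\geq d/k\geq c_0^{-1}\log n$. So the bounds $|J_0|\geq2n/3$ and $|J_a|\geq n/(20k)$ each fail with probability at most $n^{-10}$.

Condition on the rows outside $I_0$. The graph between $I_0$ and $J_b$, for $b\geq0$, has independent edges and at least $n/(20k)$ vertices on each side. If it is disconnected, some component occupies fractions $x,y$ of the two sides with $x+y\leq1$. If this component has $t$ vertices, the number of pairs leaving it is
\[
|I_0||J_b|(x+y-2xy)\geq\tfrac12|I_0||J_b|(x+y)\geq\frac{tn}{40k}.
\]
The probability of disconnection is thus at most $\sum_{t\geq1}(2n)^te^{-td/(40k)}\leq n^{-10}$. This proves (1), and (3) for $a=0$.

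Now remove the conditioning, and let $a\geq1$ and $b\neq a$. Each column of $J_b$ has a neighbor in $I_a$. So it suffices to show that, for each split of $I_a$ into two nonempty parts, some column of $J_b$ meets both. Let the smaller part have size $t$. A given column lies in $J_b$ and meets both parts with probability at least
\[
\frac3{32k}\left(1-(1-p)^t\right)\left(1-\sqrt\zeta\right)\geq\frac{\min\{1,tp\}}{50k}.
\]
Columns are independent. Separating $tp\leq1$ from $tp>1$, the failure probability is at most
\[
\sum_{t\geq1}n^te^{-td/(50k)}+2^me^{-n/(50k)}\leq n^{-10}.
\]
A union bound over $a$, $b$ and $k$ completes the proof.
\end{proof}

Fix such sets. Let $\mathcal K$ be the closed set of matrices $X$ of rank at most $k$ with
\begin{equation}\label{eq:box}
|X_{ij}-1|\leq\tfrac12\ \text{ on }I_a\times J_b\ \ (a\neq b),\qquad X_{ij}\leq-n^4\ \text{ on }I_a\times J_a\ \ (a\geq1).
\end{equation}
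For $q\in\{1,2\}$, define the excess loss $\mathcal E(X)=q\ell_q(X)-|\Omega_0|$.

\begin{lemma}\label{lem:trap}
Every $X\in\mathcal K$ is negative on $I_0\times J_0$. If also $\mathcal E(X)<n^{-6}$, then all inequalities in \eqref{eq:box} are strict.
\end{lemma}

\begin{proof}
Choose any representatives $i_a\in I_a$ and $j_a\in J_a$ for $1\leq a\leq k$, and let $K=(X_{i_aj_b})_{a,b}$. Write $-K=T-N$, where $T$ is diagonal with entries at least $n^4$, and $N$ has zero diagonal and entries in $[0,3/2]$. The series $-K^{-1}=\sum_{l\geq0}(T^{-1}N)^lT^{-1}$ converges. It shows that $-K^{-1}\geq T^{-1}$ entrywise, and that
\begin{equation}\label{eq:Kinv}
|x^TK^{-1}y|\leq2n^{-3}\|x\|_\infty\|y\|_\infty\quad\text{for all }x,y\in\R^k.
\end{equation}
Put $x_i=(X_{ij_b})_{b=1}^k$ and $y_j=(X_{i_aj})_{a=1}^k$. Since $X$ has rank at most $k$ and $K$ is invertible,
\begin{equation}\label{eq:cross}
X_{ij}=x_i^TK^{-1}y_j\quad\text{for all }i,j .
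\end{equation}

\noindent{\bf Diagonal blocks.}
For $(i,j)\in I_0\times J_0$, all coordinates of $x_i$ and $y_j$ are at least $1/2$. Hence
\begin{equation}\label{eq:negative}
X_{ij}\leq-\frac14\sum_{a=1}^k\frac1{|K_{aa}|}<0 .
\end{equation}
Assume from now on that $\mathcal E(X)<n^{-6}$. Each position of $\Omega_0$ contributes more than $1$ to $q\ell_q(X)$, so
\begin{equation}\label{eq:fit}
|X_{ij}-1|\leq n^{-3}\quad\text{on }\Omega\setminus\Omega_0 .
\end{equation}
If an entry of $I_a\times J_a$ with $a\geq1$ equaled $-n^4$, we could choose it as $(i_a,j_a)$. Then \eqref{eq:negative} would give $\mathcal E(X)\geq n^{-4}/4$, a contradiction. So the second group of inequalities in \eqref{eq:box} is strict.

\noindent{\bf Border blocks.}
For $i\in I_a$ with $a\geq1$, write $x_i=\theta_iK^Te_a+\xi_i$, where $\theta_i=X_{ij_a}/K_{aa}>0$. The $a$-th coordinate of $\xi_i$ vanishes, so $\|\xi_i\|_\infty\leq\frac32\max\{1,\theta_i\}$. By \eqref{eq:cross},
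\begin{equation}\label{eq:row}
X_{ij}=\theta_iX_{i_aj}+\xi_i^TK^{-1}y_j .
\end{equation}
Take $j\in J_0$. Then \eqref{eq:box} and \eqref{eq:Kinv} give $\theta_i/2\leq3/2+5n^{-3}\max\{1,\theta_i\}$. It follows that $\theta_i\leq4$, $\|\xi_i\|_\infty\leq6$, and
\begin{equation}\label{eq:border}
X_{ij}=\theta_iX_{i_aj}+O(n^{-3})\quad\text{on }I_a\times J_0 .
\end{equation}
If $i,i'\in I_a$ have a common neighbor in $J_0$, then \eqref{eq:fit} and \eqref{eq:border} give $\theta_i-\theta_{i'}=O(n^{-3})$. Since $\theta_{i_a}=1$, connectivity gives $\theta_i=1+O(n^{-2})$ throughout $I_a$. Each column of $J_0$ has an observation in $I_a$, so \eqref{eq:fit} and \eqref{eq:border} now give $X_{ij}=1+O(n^{-2})$ on $I_a\times J_0$.

The transposed argument shows that $X_{ij}=1+O(n^{-2})$ on $I_0\times J_b$ for $b\geq1$. It also gives $y_j=\theta'_jKe_b+\xi'_j$ for $j\in J_b$, with $\theta'_j=1+O(n^{-2})$ and $\|\xi'_j\|_\infty\leq6$.

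\noindent{\bf Remaining blocks.}
Let $(i,j)\in I_a\times J_b$, where $a,b\geq1$ are distinct. By \eqref{eq:row} and \eqref{eq:Kinv},
\[
X_{ij}=\theta_iX_{i_aj}+\theta'_j(\xi_i)_b+\xi_i^TK^{-1}\xi'_j=(\xi_i)_b+X_{i_aj}+O(n^{-2}).
\]
So, up to $O(n^{-2})$, $X_{ij}-1$ is a function of $i$ plus a function of $j$ on this block. Join $i$ to $j$ by a path of fewer than $2n$ observed entries of the block. Taking the alternating sum along this path and using \eqref{eq:fit}, we get $X_{ij}-1=O(n^{-1})$. Thus the first group of inequalities in \eqref{eq:box} is strict as well.
\end{proof}

\begin{theorem}\label{thm:narrow}
Let $M=L=\mathbf 1\mathbf 1^T$ and $p\leq1/2$. With probability at least $1-n^{-3}$, for every width $1\leq k\leq c_0d/\log n$ and each $q\in\{1,2\}$, there is a nonempty open set $\mathcal O$ of pairs $(A,B)$ with the following properties.
\begin{itemize}
\item[\rm(1)] On $\mathcal O$, at least half of the entries of $AB^T$ are negative. A continuous path that starts in $\mathcal O$, and along which $\ell_q(AB^T)$ does not increase, stays in $\mathcal O$.
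\item[\rm(2)] Let $\mathcal R(A,B)$ be continuous with bounded sublevel sets. For all sufficiently small $\lambda>0$, the function $\lambda\mathcal R(A,B)+\ell_q(AB^T)$ has a local minimizer in $\mathcal O$ that is not global.
\item[\rm(3)] For $f_q$ with $\omega\leq4/3$, conclusion {\rm(2)} holds for all $0<\lambda\leq n^{-18}$.
\end{itemize}
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{lem:graph}, and let
\[
\mathcal O=\left\{(A,B):\ AB^T\in\mathcal K,\ \mathcal E(AB^T)<n^{-6}\right\}.
\]
By Lemma \ref{lem:trap}, $\mathcal O$ is open and has the sign property. Along a path as in (1), the set of times spent in $\mathcal O$ is open. It is also closed, because $\mathcal K$ is closed and $\mathcal E$ does not increase. So the path stays in $\mathcal O$.

We next exhibit a point of $\mathcal O$. By Lemma \ref{lem:graph}(2), there is a partition $J'_0=J_0,J'_1,\dots,J'_k$ of the columns such that $J'_a\supseteq J_a$ and $I_a\times J'_a$ is unobserved for $a\geq1$. Put $t_1=\dots=t_k=n^{10}$, $t_0=(1-kn^{-10})^{-1}$, and
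\[
X^0=\mathbf 1\mathbf 1^T-\sum_{a=0}^kt_a\mathbf 1_{I_a}\mathbf 1_{J'_a}^T .
\]
This matrix arises by repeating rows and columns of the $(k+1)\times(k+1)$ matrix $\mathbf 1\mathbf 1^T-\operatorname{diag}(t_a)$. The latter annihilates $(1/t_a)_a$, because $\sum_a1/t_a=1$. Hence $X^0$ has rank at most $k$ and lies in $\mathcal K$. It fits all observations outside $\Omega_0$, so
\[
\mathcal E(X^0)=|\Omega_0|(t_0^q-1)\leq3n^{-7}.
\]
A factorization $(A^0,B^0)$ of $X^0$ attaining \eqref{eq:BM} therefore lies in $\mathcal O$. This proves (1).

For (2), add a constant so that $\mathcal R\geq0$. The objective attains its minimum on the closed set $\{AB^T\in\mathcal K\}$. If $\lambda\mathcal R(A^0,B^0)\leq3n^{-7}$, comparison with $(A^0,B^0)$ shows that the minimizer has $\mathcal E\leq9n^{-7}<n^{-6}$. It thus lies in the open set $\mathcal O$, and is an unconstrained local minimizer. Its value is at least $|\Omega_0|/q\geq1/2$. A fixed factorization of $L$ has value $O(\lambda)$, so this minimizer is not global for small $\lambda$.

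For (3), take $\mathcal R=\frac12\tr(F\Lambda F^T)$. Since $\sum_a\sqrt{|I_a||J'_a|}\leq n$, we have $\mathcal R(A^0,B^0)\leq\omega\|X^0\|_*\leq3n^{11}$. Also, $L$ has a factorization with $\mathcal R\leq\omega n$. Both requirements on $\lambda$ hold when $\lambda\leq n^{-18}$.
\end{proof}

Part (2) covers the factorized weighted nuclear, Schatten-$1/2$, Schatten-$2/3$ and logarithmic regularizers of \cite{QZ}, for every fixed $W$. Part (1) shows that the unregularized loss also traps descent methods.

Together, Theorems \ref{thm:wide} and \ref{thm:narrow} locate the critical width. Let $W=I$ and $C\mu r\log^3n\leq d\leq n/2$. Consider the least width at which, for each $\mu$-incoherent target of rank at most $r$, with high probability all local minimizers of $f_1$ are exact for all $s$ and $\lambda$ allowed in Theorem \ref{thm:wide}. This width lies between $c_0d/\log n$ and $5d$. Up to a logarithm, the factorization needs as many parameters as there are observations.

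Several questions remain open. We do not know whether the factor $\log n$ between the two widths can be removed, or whether $\log^3n$ in the sample size can be lowered to $\log n$. The lower bound is proved only for weak regularization, so the best width for large $\lambda$ is not determined. The recovery theorems also do not cover the widely spread weights that repeated reweighting produces.

\begin{thebibliography}{99}
\small
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma, J. Wright. Robust principal component analysis? \emph{J. ACM}, 58(3), 2011.
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi, C. Caramanis. Low-rank matrix recovery from errors and erasures. \emph{IEEE Trans. Inf. Theory}, 59(7), 2013.
\bibitem{Chen} Y. Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inf. Theory}, 61(5), 2015.
\bibitem{Hariri1} E. Hariri. Optimal matrix completion. arXiv:2611.40571.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
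\bibitem{RFP} B. Recht, M. Fazel, P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3), 2010.
\bibitem{Cabral} R. Cabral, F. De la Torre, J. P. Costeira, A. Bernardino. Unifying nuclear norm and bilinear factorization approaches for low-rank matrix decomposition. \emph{ICCV}, 2013.
\bibitem{Shang} F. Shang, J. Cheng, Y. Liu, Z.-Q. Luo, Z. Lin. Bilinear factor matrix norm minimization for robust PCA: algorithms and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 40(9), 2018.
\bibitem{QZ} Z. Qin, L. Zhang. Reweighted quasi norm regularized low-rank factorization for matrix robust PCA. arXiv preprint, March 2024.
\bibitem{BM} S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.}, 103, 2005.
\bibitem{BBJN} S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. arXiv:1803.00186.
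\bibitem{GLM} R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. arXiv:1605.07272.
\bibitem{GJZ} R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
\bibitem{CL} J. Chen, X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. arXiv:1711.01742.
\bibitem{LZT} Q. Li, Z. Zhu, G. Tang. Geometry of factored nuclear norm regularization. arXiv:1704.01265.
\bibitem{MZ} A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
\bibitem{CLY} J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{Hariri2} E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{HJ} R. A. Horn, C. R. Johnson. \emph{Topics in Matrix Analysis}, Chapter 5. Cambridge University Press, 1991.
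\bibitem{PS} R. T. Powers, E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16, 1970.
\bibitem{JL} W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem{HR} I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{FS} R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. \emph{COLT}, 2011.
\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729.
\bibitem{Groth} The Grothendieck landscape for a class of SDPs. arXiv:2612.40367.
\bibitem{YZLS} B. Yal\c{c}{\i}n, H. Zhang, J. Lavaei, S. Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. \emph{AISTATS}, 2022.
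\bibitem{DMK} W. Dai, O. Milenkovic, E. Kerman. Subspace evolution and transfer (SET) for low-rank matrix completion. \emph{IEEE Trans. Signal Process.}, 59(7), 2011.
\end{thebibliography}

\end{document}
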